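# How Much Independence Does Parallel Greedy Matching Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On unweighted graphs, the local max algorithm finds a maximal matching in $O(\log n)$ iterations if it draws pairwise independent tie breakers in every iteration. It also does so if it keeps one fully random edge order. We show that these two savings cannot be combined. For every fixed $0<\varepsilon<1/2$ there are simple unweighted $n$-node graphs and $n^{1/2-\varepsilon}$-wise independent orders on which the algorithm takes $n^{\Omega(\varepsilon)}$ iterations. For graphs with at most four distinct weights, and for unweighted multigraphs of polynomial size, the independence needed to guarantee $O(\log n)$ iterations lies between $\Omega(n/\log^3 n)$ and $O(n\log n)$. The orders in these lower bounds are tailored to the graph. For the parallel greedy maximal independent set algorithm, even a standard hash family fails: with random polynomials of polylogarithmic degree (at least three) over a binary field, it can take $\Omega(n^{1/20})$ iterations.

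## 1 Introduction

A matching in a graph with $n$ nodes and $m$ edges is a set of pairwise disjoint edges. It is maximal if every other edge meets one of them. Multilevel graph partitioners and other applications compute many such matchings on large inputs, so they need simple parallel algorithms.

A standard choice is the *local max* algorithm, which goes back to Preis [22] and Hoepman [14] and was implemented by Manne and Bisseling [18]. Edges are ordered by decreasing weight, with ties broken at random. An iteration matches every edge that precedes all its remaining neighbors and deletes these neighbors. Birn, Osipov, Sanders, Schulz and Sitchinava [5] show that on unweighted graphs an iteration halves the expected number of edges. From this they obtain efficient algorithms in several parallel and external memory models. Their proof needs new random numbers in each iteration, as does the recent extension to hypergraphs [24]. Since renewal made no visible difference in their experiments, they ask whether it can be dropped.

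With one fixed order, local max is the parallel version of the greedy algorithm. For a *uniformly random* order, Blelloch, Fineman and Shun [7] prove that $O(\log^2 n)$ iterations suffice, both for matchings and for maximal independent sets (MIS). Fischer and Noever [13] improve this to the tight bound $O(\log n)$. A fixed order has advantages of its own. The output agrees with that of a sequential algorithm, and it serves as a basis for dynamic algorithms [6].

A uniformly random order, however, takes $\Theta(m\log m)$ random bits. To avoid storing or sending them, one would derive the order from a hash function of the edge names, and the usual guarantee for a hash function is $k$-wise independence. Small $k$ is often enough. Five suffices for linear probing [20], and $O(\log(1/\varepsilon))$ for approximate min-wise hashing [15]; both bounds are tight [21]. Parallel MIS algorithms that renew their randomness need only constant independence [1, 17]. On graphs of bounded degree, polylogarithmic independence keeps the dependencies of greedy algorithms small [2, 23]. One might therefore expect $k=\operatorname{polylog} n$ to be enough for a fixed order on any graph. We are not aware of earlier work that decides this.

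**Our contributions.** We show that this expectation fails by a polynomial margin. With renewal, pairwise independence gives $O(\log n)$ iterations. Without it, $n^{1/2-\varepsilon}$-wise independence allows $n^{\varepsilon/50}$ iterations on simple unweighted graphs (Theorem 3). The main step shows that highly independent ranks can steer which node of an odd clique stays unmatched.

If four distinct weights or polynomially many parallel edges are allowed, we determine the threshold up to logarithmic factors. Here $k$-wise independence allows $\Omega(\sqrt{n/(k\log n)})$ iterations (Theorem 1). Conversely, $O(n\log n)$-wise independence makes the whole execution statistically close to a fully random one (Theorem 2).

These lower bounds use distributions built for the purpose. In Section 3 we turn to the textbook $k$-wise independent family, random polynomials over a binary field [25]. For $4\le k\le 2^{(\log_2 n)^{1/4}}$ we construct a graph on which parallel greedy MIS takes $\Omega(n^{1/20})$ iterations for almost every seed (Theorem 4). The graph is fixed before the seed is drawn. It learns the leading bits of the hash function from the first nodes in the order and uses them to arrange a long chain among later nodes. This theorem covers local max on hypergraphs, but not on graphs. Finally, we observe that a suitably structured seed of $O(\log^4 n)$ bits does give $O(\log^3 n)$ iterations.

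## 2 Local Max with Limited Independence

Each edge $e$ has a *rank* $\pi(e)\in[0,1]$. An edge *precedes* another if it is heavier, or if it has the same weight and a smaller rank. The ranks are *$k$-wise independent* if any $k$ or fewer of them are independent and uniform. We always assume $k\ge2$. Rounding the ranks to multiples of $1/Q$ then changes the order with probability at most $m^2/Q$, so our results also hold for ranks of $O(\log n)$ bits.

For comparison, we first apply the counting argument of [5] to pairwise independent ranks.

**Lemma 1.** *On an unweighted multigraph with pairwise independent ranks, the first iteration removes at least $m/4$ edges in expectation.*

*Proof.* Let $e=\{u,v\}$ and $D=\deg(u)+\deg(v)$. Given $\pi(e)=p$, some neighbor precedes $e$ with probability at most $Dp$. So $e$ is matched with probability at least $\int_0^{1/D}(1-Dp)\,dp=1/(2D)$. In that case the $D$ edge ends at $u$ and $v$ disappear. Different matched edges account for different ends, so at least $m/2$ ends disappear in expectation. Each edge has two ends. ∎

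Renewing such ranks in every iteration thus gives $O(\log n)$ iterations with high probability when $m=n^{O(1)}$. The same holds for a constant number of weights, by applying the lemma to the heaviest remaining class.

From now on the ranks are fixed. We use two standard facts [7], which hold equally for MIS.

- **(G1)** The output is the *greedy matching*, obtained by scanning the edges in order and taking each edge whose endpoints are both still free. An edge lies outside it exactly if an earlier neighbor lies in it.
- **(G2)** Cut the order into consecutive blocks. Let $H_i$ consist of the edges of block $i$ that have no greedy neighbor in an earlier block. The number of iterations is at most the sum of the numbers needed for the $H_i$ on their own.

For (G2), wait until the earlier blocks have vanished. By induction on $t$, an edge matched in iteration $t$ on $H_i$ alone is then matched within $t$ further iterations. By (G2) and [13], fully independent ranks give $O(\log n)$ iterations with high probability for any constant number of weights.

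Our lower bounds for matching use the same graph. A *ladder* has layers $0,\dots,L$ of $q$ nodes each, called *ports*. Consecutive layers are completely joined, and all these edges have the same weight.

**Lemma 2.** *If the ladder ranks are independent, then with probability at least $1-Le^{-q/L}$ there is a path $v_0,\dots,v_L$ with increasing ranks and $v_i$ in layer $i$. Suppose that the ladder is an induced subgraph of a larger graph, and that the ports matched to nodes outside the ladder are exactly those off this path. Then local max takes at least $L/2$ iterations.*

*Proof.* Start at any $v_0$. Except with probability $(1-1/L)^q$, the port $v_{i-1}$ has an edge to layer $i$ with rank in $((i-1)/L,i/L]$. This proves the first claim.

Let $e_i=\{v_{i-1},v_i\}$. By assumption, every matched edge at a port of the path is a path edge. By (G1) and induction, $e_1,e_3,\dots$ are matched and $e_2,e_4,\dots$ are not. The edge $e_{2i}$ remains until $e_{2i-1}$ or $e_{2i+1}$ is matched, and $e_{2i+1}$ cannot be matched while $e_{2i}$ remains. So $e_1,e_3,\dots$ are matched in different iterations. ∎

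We will attach gadgets that take away the ports off the path. In a first stage, some ranks, including those of the ladder, are drawn independently. Depending on them, we choose a $k$-wise independent distribution for each gadget and sample the gadgets independently. The result is $k$-wise independent: conditioned on the first stage, any $k$ gadget ranks are independent and uniform.

**Four weights or parallel edges.** In this setting a gadget can compute a parity.

**Theorem 1.** *For $2\le k\le n$ there are a simple $n$-node graph with weights in $\{1,2,3,4\}$ and $k$-wise independent ranks such that, with probability $1-O(1/n)$, local max takes $\Omega(\sqrt{n/(k\log n)})$ iterations. The same holds for an unweighted multigraph with $n$ nodes and at most $n^{20}$ edges.*

*Proof.* Take a ladder of weight 1 with $q=\lceil 2L\ln n\rceil$. Give each port $v$ its own nodes $a_i,b_i,c_i$ for $1\le i\le k+1$, with the following edges:

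- $a_ib_i$ and $b_ic_i$ of weight 4, which form *switch* $i$;
- $c_ic_j$ of weight 3, for all $i\ne j$;
- $c_iv$ of weight 2, for all $i$.

This makes $(L+1)q(3k+4)$ nodes. So we can take $L=\Theta(\sqrt{n/(k\log n)})$ and pad with isolated nodes. If not even $L=1$ fits, the claim is trivial.

Let $X_i=1$ if $a_ib_i$ precedes $b_ic_i$, and $X_i=0$ otherwise. After the greedy scan has passed weight 4, the node $c_i$ is free exactly if $X_i=1$. The edges of weight 3 pair up these free nodes, and one is left over exactly if $\sum_iX_i$ is odd. Hence $v$ is matched into its gadget exactly if this sum is odd.

Draw the ladder ranks and choose an increasing path, which exists with probability at least $1-1/n$. Draw the ranks of each gadget uniformly, conditioned on the sum being even for ports on the path and odd for all others. Any $k$ edges of a gadget miss some switch. The bit of that switch is a fair coin, independent of all ranks outside the switch. So the conditioning does not affect these $k$ ranks, and Lemma 2 proves the first claim.

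For the second claim, replace each edge of weight $i$ by $n^{6(i-1)}$ unweighted copies, and define the bits by comparing earliest copies. The ranks are $k$-wise independent as before. For $i\ge2$ let $t_i=n^{3-6(i-1)}$. By Chebyshev's inequality, an edge of weight $i$ has no copy of rank at most $t_i$ with probability at most $n^{-3}$. The expected number of copies of lighter edges with rank at most $t_i$ is at most $1/n$. So with probability $1-O(1/n)$ the earliest copies appear in order of decreasing weight. Only earliest copies can be matched, and the same analysis applies. ∎

In particular, a guarantee of $O(\log n)$ iterations in either setting requires $k=\Omega(n/\log^3 n)$.

**An upper bound.** The *execution* of local max is the sequence $M_1,M_2,\dots$ of edge sets matched in its iterations.

**Theorem 2.** *For every integer $c\ge1$ there is a constant $C$ with the following property. On any weighted multigraph with $n$ nodes and $m\le n^c$ edges, the execution under $(Cn\log n)$-wise independent ranks is within total variation distance $O(n^{-c})$ of the execution under fully independent ranks. In particular, for a constant number of distinct weights there are $O(\log n)$ iterations with probability $1-O(n^{-c})$.*

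*Proof.* Round the ranks up to multiples of $n^{-3c}$, and break ties by a fixed numbering of the edges. Under either distribution this changes the order with probability at most $n^{-c}$.

Let $f\in M_t$ with $t>1$. Its *candidates* are its neighbors present at the start of iteration $t-1$. Its *blocker* is the lowest numbered candidate that precedes it. The *transcript* consists of the execution, the rounded ranks of the matched edges, and the blockers. At most $n/2$ edges are matched, so there are $2^{O(n\log n)}$ transcripts.

Fix a transcript that can occur. It determines which edges are present in each iteration. A rank vector produces it if and only if

1. the matched edges have the recorded ranks;
2. each $f\in M_t$ precedes all its neighbors present at the start of iteration $t$;
3. each blocker precedes its edge, and the lower numbered candidates do not.

These conditions are clearly necessary. For sufficiency, suppose the first $t-1$ iterations are as recorded. The edges of $M_t$ are matched in iteration $t$ by condition 2. An edge of a later set $M_{t'}$ is not, because its blocker is still present. Any other remaining edge is removed, according to the transcript, by a neighbor in some $M_{t'}$ with $t'\ge t$. That neighbor is still present and precedes it by condition 2. So iteration $t$ is as recorded.

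Once the recorded ranks are substituted, each individual requirement restricts only one rank. The vectors producing the transcript therefore form a product set. Even et al. [11] prove that for $k$-wise independent uniform variables, the probability of any product set is within $2^{-\Omega(k)}$ of its probability under full independence. Summing over transcripts gives error $2^{O(n\log n)-\Omega(k)}$, which is at most $n^{-c}$ for large $C$. ∎

### 2.1 Simple unweighted graphs

The parity gadget needs some edges to be scanned before others. In a simple unweighted graph we cannot arrange this for individual edges, so we use a different mechanism.

For odd $N$, the greedy matching of the clique $K_N$ leaves exactly one node free, the *survivor*. We show that its identity is very sensitive to noise. To *$\delta$-perturb* the ranks, select each node independently with probability $\delta$, and redraw the ranks of all edges at selected nodes.

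**Lemma 3.** *Let $N$ be odd and give $K_N$ fully independent ranks.*

*(a) After the edges of rank at most $p$ are scanned, the expected number of free nodes is at most $1/p$.*

*(b) A $\delta$-perturbation leaves the survivor unchanged with probability at most $3(\delta N)^{-1/8}+\delta$.*

*Proof.* Let an edge of rank $p$ appear at time $t=-\ln(1-p)$. These times are independent exponentials of rate 1. An edge between two free nodes has not yet appeared. So the number $a_t$ of free nodes drops by two at rate $\binom{a_t}{2}$. By Jensen's inequality, $y(t)=1/\mathbb E a_t$ satisfies $y'\ge1-y$. Hence $y(t)\ge1-e^{-t}$, which is (a).

For (b), condition on the selected nodes, and let $w$ be their number. Run the original and the perturbed scan together. Regard each selected node as two different nodes, one in each run. Then an edge has the same time in both runs if both contain it, and different edges have independent times.

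Let $a_t$ and $a'_t$ count the free nodes in the two runs. Let $b_t$ count the nodes free in both runs, and $z_t$ the nodes free in exactly one. Then $z_0=2w$ and
$$2(b_t+z_t)=a_t+a'_t+z_t. \tag{1}$$

A node free in both runs loses this status at rate $b_t-1+z_t$. Therefore
$$B_t=b_t\exp\Big(\int_0^t(b_s+z_s-1)\,ds\Big)$$
is a martingale, and $\mathbb E B_1\le N$.

An edge between two nodes free in both runs does not change $z_t$. Neither does an edge between a node free in both runs and a node free in one: the first node takes the place of the second in the count. So $z_t$ changes only by dropping by two, at a rate of at most $\binom{z_t}{2}$.

For any process $x_t$ that drops by two at rate at most $\binom{x_t}{2}$, the drift of $1/(x_t+1)$ is at most $x_t/(x_t+1)$. Hence
$$Y^x_t=\frac{\exp(-\int_0^t x_s\,ds)}{x_t+1}$$
is a supermartingale. This gives $\mathbb E Y^a_1\le1/N$, $\mathbb E Y^{a'}_1\le1/N$ and $\mathbb E Y^z_1\le1/(w+1)$. By (1),
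$$b_1^2=e^2\cdot B_1\cdot B_1\cdot Y^a_1\cdot Y^{a'}_1\cdot Y^z_1\cdot(a_1+1)\cdot(a'_1+1)\cdot(z_1+1).$$
By (a) and $z_1\le a_1+a'_1$, the last three factors have expectations at most $3$, $3$ and $5$. Hölder's inequality for the eight random factors gives
$$\Pr[b_1\ge1]\le\mathbb E\,(b_1^2)^{1/8}\le\Big(\frac{45e^2}{w+1}\Big)^{1/8}\le3(w+1)^{-1/8}.$$
Since $w$ is binomial, $\mathbb E[1/(w+1)]\le1/(\delta N)$. By concavity, the unconditional probability of $b_1\ge1$ is at most $3(\delta N)^{-1/8}$.

If the survivor is unchanged, then either $b_1\ge1$ or the original survivor was selected. The latter has probability $\delta$. ∎

Next we turn this sensitivity into control. The proof uses the duality between $k$-wise independence and low degree polynomials [3, 4]. Inequality (3) below is a variant of the $L_1$ Markov inequality of Filmus et al. [12]. Noise sensitivity was used for $L_1$ degree lower bounds in Gaussian space by Diakonikolas et al. [10]. We need a one-sided version that raises a rare event to constant probability.

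**Lemma 4.** *Let $N$ be odd, and let $U$ be a set of at least $\alpha N$ nodes of $K_N$, where $N\ge8k^2\alpha^{-9}$. There are $k$-wise independent ranks under which the survivor lies in $U$ with probability at least $1/50$.*

*Proof.* Increasing $\alpha$, we may assume $|U|=\alpha N$. Give $\Omega=\{1,\dots,Q\}^{E(K_N)}$ the uniform probability measure, to which all norms and inner products refer. Let $A\subseteq\Omega$ consist of the vectors with distinct entries whose survivor lies in $U$. By symmetry, we can choose $Q$ so large that $0.8\alpha\le\Pr[A]\le\alpha$.

It suffices to find a $k$-wise independent distribution on $\Omega$ that gives $A$ probability at least $1/50$. We then replace each entry $i$ by an independent uniform point of $((i-1)/Q,i/Q]$.

Say that a function on $\Omega$ has *degree* at most $k$ if it is a sum of functions that each depend on at most $k$ coordinates. By linear programming duality, the largest probability of $A$ under a $k$-wise independent distribution equals the minimum of $\mathbb EP$ over all $P\ge\mathbf 1_A$ of degree at most $k$. Fix such a $P$.

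Let $T_\eta f(x)$ be the expectation of $f$ at an $\eta$-perturbation of $x$. For a fixed set of selected nodes, this operation is an orthogonal projection. So $T_\eta$ is self-adjoint with spectrum in $[0,1]$. Put $\delta=\alpha^{-8}/N$ and $T=T_\delta$, and note that $8k^2\delta\le\alpha$.

The joint law of the two survivors is invariant under permutations of the nodes. If they are equal, they lie in $U$ with probability $\alpha$. If they differ, both lie in $U$ with probability at most $\alpha^2$. Lemma 3(b) thus gives
$$\|T\mathbf 1_A\|_2^2\le\langle\mathbf 1_A,T\mathbf 1_A\rangle\le\alpha(3\alpha+\delta)+\alpha^2\le5\alpha^2. \tag{2}$$

Let $\sigma$ be the sign of $P-TP$. Since $k$ edges have at most $2k$ endpoints, $\eta\mapsto\langle\sigma,T_\eta P\rangle$ is a polynomial of degree at most $2k$. Since $P\ge0$, its absolute value on $[0,1]$ is at most $\mathbb EP$. By Markov's inequality for polynomials, its derivative there has absolute value at most $2(2k)^2\,\mathbb EP$. Hence
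$$\|P-TP\|_1\le8k^2\delta\,\mathbb EP\le\alpha\,\mathbb EP. \tag{3}$$

Let $u=e^{-P}$ and $g=1-u$. Then $0\le g^2\le g\le P$, and $g\ge1-1/e$ on $A$. Jensen's inequality gives $Tu\ge e^{-TP}$. As $I-T$ annihilates constants,
$$\|g-Tg\|_2^2\le\langle g,g-Tg\rangle=\langle u,u-Tu\rangle\le\langle u,e^{-P}-e^{-TP}\rangle\le\|P-TP\|_1. \tag{4}$$
The last step uses $0\le u\le1$ and the fact that $e^{-x}$ is 1-Lipschitz for $x\ge0$. Combining (2), (3) and (4) by Cauchy–Schwarz,
$$\frac\alpha2\le\langle\mathbf 1_A,g\rangle=\langle T\mathbf 1_A,g\rangle+\langle\mathbf 1_A,g-Tg\rangle\le(\sqrt5+1)\,\alpha\sqrt{\mathbb EP}.$$
It follows that $\mathbb EP\ge1/50$. ∎

We now attach cliques to the ports. A port has so few edges into its cliques that it normally stays free. To take it away, we steer a survivor to the other end of one of its early edges.

**Theorem 3.** *Fix $0<\varepsilon<1/2$ and let $k=\lceil n^{1/2-\varepsilon}\rceil$. For all large $n$ there are a simple unweighted $n$-node graph and $k$-wise independent ranks such that, with probability $1-o(1)$, local max takes at least $n^{\varepsilon/50}$ iterations.*

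*Proof.* Set
$$L=\lceil2n^{\varepsilon/50}\rceil,\qquad q=L^2,\qquad\tau=L^{-6},\qquad\alpha=L^{-10}/2,\qquad N=2^{12}k^2L^{90}+1.$$
Then $N$ is odd and $N\ge8k^2\alpha^{-9}$. Give each port of the ladder $L$ private copies of $K_N$, and join it to $\lceil N/L^4\rceil$ nodes of each copy. The graph has $O(k^2L^{94})=o(n)$ nodes, and we pad it with isolated nodes.

In the first stage, draw independent ranks for all edges at ports. For a clique $K$ with port $v$, let $U_K$ be the set of nodes of $K$ joined to $v$ by an edge of rank at most $\tau$. With probability $1-o(1)$ the following hold.

- The ladder has an increasing path, by Lemma 2. We choose it from the ladder ranks alone.
- All $L^5$ ladder edges have rank above $\tau$.
- Every $U_K$ has at least $\alpha N$ nodes. This follows from Chernoff's bound, since the mean is at least $2\alpha N\ge L^{80}$.

The cliques of ports on the path get fully independent ranks. Every other clique $K$ gets the distribution of Lemma 4 for $U_K$, or independent ranks if $U_K$ is too small. All ranks together are $k$-wise independent.

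*Ports off the path.* Let $v$ be such a port. Except with probability $(49/50)^L$, one of its cliques $K$, taken on its own, has its survivor $u$ in $U_K$. Suppose $v$ is still free after the scan has passed rank $\tau$. Since $v$ is the only outside neighbor of $K$, the scan of $K$ has so far proceeded as in isolation. So both $u$ and $v$ were free when the edge $uv$ was scanned, a contradiction. Hence $v$ is matched by an edge of rank at most $\tau$, which is not a ladder edge. With probability $1-o(1)$ this holds for all $O(L^3)$ ports off the path.

*Ports on the path.* Let $v$ be such a port and $K$ one of its cliques. Given the ladder ranks, the ranks inside $K$ and between $K$ and $v$ are independent and uniform. Until $v$ is matched, $K$ evolves as in isolation. So $v$ can be matched to $u\in K$ only if $u$ is free at rank $\pi(uv)$ in the isolated clique. By symmetry and Lemma 3(a), this has probability at most
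$$\int_0^1\min\Big\{1,\frac1{Np}\Big\}\,dp=\frac{1+\ln N}{N}.$$
There are $(L+1)L\lceil N/L^4\rceil$ such edges $uv$. So the probability that some port on the path is matched into a clique is $O(L^{-2}\log N)=o(1)$.

Lemma 2 now gives at least $L/2$ iterations. ∎

## 3 Explicit Hash Families

In this section we consider parallel greedy MIS. The nodes are ordered once. An iteration picks every node that precedes all its remaining neighbors, and deletes it together with these neighbors. We call the output the *greedy set*. On a line graph this is local max. On a general graph it is local max for the hypergraph that represents each node by its set of incident edges.

### 3.1 Polynomial hashing

Let $F=\mathbb F_2[\xi]/(\varphi)$, where $\varphi$ is any irreducible polynomial of degree $r$, and let $n=2^r$. We read an element of $F$ as an $r$-bit integer whose leading bit is the coefficient of $\xi^{r-1}$. Nodes are named by elements $x\in F$ and ordered by increasing $h(x)$, with ties broken arbitrarily. Here $h$ is a uniformly random polynomial over $F$ of degree below $k$, so its values are $k$-wise independent.

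Throughout, $4\le k\le2^{r^{1/4}}$ and $r\to\infty$. Put
$$\ell=\lfloor r/20\rfloor,\qquad L=2^\ell,\qquad J=9\ell,\qquad\gamma=\lceil\log_2r\rceil,\qquad j=J-\gamma.$$
Let $d$ be the largest odd number below $k$, so that $2d\ge k$. Call $h$ *regular* if its coefficient of $x^d$ is nonzero. This has probability $1-1/n$.

Let $\operatorname{Tr}:F\to\mathbb F_2$ be the trace, and let $X$ be uniform in $F$. Weil's bound [16, Theorem 5.38] states that $|\mathbb E(-1)^{\operatorname{Tr}f(X)}|\le(\deg f-1)/\sqrt n$ for every polynomial $f$ of odd degree. The identity $\operatorname{Tr}(c^2x^{2i})=\operatorname{Tr}(cx^i)$ eliminates all positive even exponents. If $\deg f<k$, this leaves the coefficient of $x^d$ unchanged. We obtain:

**(W)** If $\deg f<k$, then either $|\mathbb E(-1)^{\operatorname{Tr}f(X)}|\le k/\sqrt n$, or $\operatorname{Tr}f$ is constant and the coefficient of $x^d$ in $f$ is zero.

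By Fourier inversion, for regular $h$ and $i\le J$, the leading $i$ bits of $h(X)$ take each value with probability $2^{-i}\pm k/\sqrt n=(1\pm o(1))2^{-i}$.

Let $V_i\subseteq F$ be the subspace of elements whose leading $i$ bits vanish. We first show that a few names with small hash values reveal the leading bits of all hash values.

**Lemma 5.** *Fix a regular $h$. Draw $10kr$ groups of $2^J$ independent uniform elements of $F$, and let $x_i$ minimize $h$ in group $i$. Let $\mathcal H$ be the $\mathbb F_2$-vector space of polynomials $h'$ of degree below $k$ with $h'(x_i)\in V_j$ for all $i$. With probability $1-o(1)$, at least a $1/(4r)$ fraction of $\mathcal H$ agrees with $h$ in the leading $j$ bits at every point of $F$.*

*Proof.* A group misses $h^{-1}(V_j)$ with probability at most $\exp(-(1-o(1))2^\gamma)\le e^{-r/2}$. So $h\in\mathcal H$ with probability $1-o(1)$.

Let $\Lambda_i=\{\lambda:\operatorname{Tr}(\lambda v)=0\text{ for all }v\in V_i\}$. Call $h'$ *compatible* if for every $\lambda\in\Lambda_j$ there is a $\lambda'\in\Lambda_J$ such that $\operatorname{Tr}(\lambda h'+\lambda'h)$ vanishes identically.

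Suppose $h'$ is not compatible, as witnessed by $\lambda$, and let $Z=h^{-1}(V_J)$. Then
$$\mathbb E\big[(-1)^{\operatorname{Tr}(\lambda h'(X))}\mathbf 1_Z(X)\big]=\frac1{|\Lambda_J|}\sum_{\lambda'\in\Lambda_J}\mathbb E(-1)^{\operatorname{Tr}(\lambda h'(X)+\lambda'h(X))}\le\frac k{\sqrt n}.$$
Indeed, by (W), each term is at most $k/\sqrt n$ or equals $-1$. The right side is $o(\Pr[X\in Z])$, so $h'(x)\notin V_j$ for at least a $1/2-o(1)$ fraction of $Z$.

A group has exactly one element in $Z$ with probability $1/e-o(1)$, and then its minimizer is uniform in $Z$. So each group excludes $h'$ from $\mathcal H$ with probability at least $1/7$. Since $2^{kr}(6/7)^{10kr}=o(1)$, all members of $\mathcal H$ are compatible with probability $1-o(1)$.

For compatible $h'$, let $\mu(h')$ be its coefficient of $x^d$ divided by that of $h$. By (W), the element $\lambda'$ in the definition equals $\mu\lambda$. Thus $\mu\Lambda_j\subseteq\Lambda_J$, and by duality $\mu V_J\subseteq V_j$.

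We claim that $\mu$, as a polynomial in $\xi$, has degree at most $\gamma$. Suppose its degree is $s>\gamma$. Since $1\in V_J$, we have $s<r-j$. Then $\xi^{r-j-s}$ lies in $V_J$. Its product with $\mu$ has degree $r-j<r$, so no reduction takes place and the product lies outside $V_j$. This is a contradiction.

Hence $\mu$ is an $\mathbb F_2$-linear map on $\mathcal H$ with at most $2^{\gamma+1}\le4r$ values, and $\mu(h)=1$. So at least a $1/(4r)$ fraction of $\mathcal H$ has $\mu=1$. For these $h'$, the function $\operatorname{Tr}(\lambda(h'+h))$ vanishes identically for all $\lambda\in\Lambda_j$. This means that $h'(x)+h(x)\in V_j$ for all $x$. ∎

**Circuits as graphs.** The graph has to perform this linear algebra itself. Greedy MIS evaluates NOR circuits when the order is topological, which is the idea behind its P-completeness [9]. We make a topological order likely by using cliques of geometrically decreasing sizes, as in the logarithmic lower bound of [13].

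Take a NOR circuit with at most $S$ gates on levels $0,\dots,D$, whose wires lead to higher levels. Let $\Gamma=r^3S^2$. Its *graph at scale $B$* has a clique of $B\Gamma^{D-i}$ nodes for each gate on level $i$, and a complete bipartite graph for each wire.

The earliest node of a clique is its *leader*. All nodes of a gate clique will have the same closed neighborhood, so only the leader can be in the greedy set. If it is, the gate is *on*. Suppose a leader comes after the leaders of its inputs and before all nodes that its gate feeds. Then the gate is on exactly if none of its inputs is on.

The circuit is *in order* if its leaders appear level by level. Under a uniformly random order this fails with probability at most $S^2/\Gamma=r^{-3}$. A gate without inputs has value 1, so a constant can be set by including or omitting one wire. The cliques therefore do not depend on the constants of the circuit.

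**Theorem 4.** *Let $4\le k\le2^{r^{1/4}}$ and $n=2^r$. There is a graph with node set $F$ on which parallel greedy MIS, ordered by a uniformly random polynomial of degree below $k$, takes $\Omega(n^{1/20})$ iterations with probability $1-o(1)$.*

*Proof.* We build a random graph, independently of $h$, and fix it at the end. Each node receives an independent uniform name in $F$. The graph consists of $r^2$ disjoint, independently generated copies of the following structure.

1. The *readers* are $10kr$ cliques of $L^9=2^J$ nodes each.
2. The *solver* is a circuit at scale $L^8$. It has an input gate for each reader and each bit position. This gate is joined to those nodes of the reader whose name has a zero in that position. From the names $x_i$ of the reader leaders, the solver computes a basis of $\mathcal H$. It outputs a linear combination $h'$ of the basis, whose coefficients are random bits built in as constants.
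3. The *ports* form layers $0,\dots,L-1$ of $Lr$ nodes each. Consecutive layers are completely joined.
4. Each port has $r$ *testers*. These are circuits at scale $L^5$ that read the solver's output. For a port named $y$ in layer $i$, a tester outputs 1 exactly if the leading $\ell$ bits of $h'(y)$ do not spell $i$. Its output clique is joined to the port.

The equations defining $\mathcal H$ can be computed by repeated squaring and multiplication. A basis for the solutions of a homogeneous linear system over $\mathbb F_2$ of size $s$ is computable by circuits of size $s^{O(1)}$ and depth $O(\log^2s)$ [8, 19]. So all our circuits have $S=(kr)^{O(1)}$ and $D=O(\log^2(kr))$. Hence $\Gamma^D=2^{O(r^{3/4})}=L^{o(1)}$, and the graph has $L^{9+o(1)}$ nodes.

Fix a regular $h$. The hash values of the nodes are now independent and identically distributed. As $h$ takes each value fewer than $k$ times, some tie occurs with probability at most $L^{18+o(1)}k/n=o(1)$. For the analysis we break ties at random, so that the order of the nodes is uniform. In any one copy, the following hold with probability $1-o(1)$.

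- *Each reader leader precedes all nodes outside the readers.* There are $L^{o(1)}$ readers of size $L^9$, and $L^{8+o(1)}$ other nodes.
- *The solver is in order, and its leaders precede all tester nodes and ports.* It has $L^{o(1)}$ cliques of size at least $L^8$, and there are $L^{7+o(1)}$ tester nodes and ports.
- *Each tester leader precedes all ports.* There are $L^{2+o(1)}$ tester cliques of size at least $L^5$, and $L^2r$ ports.
- *Each port has a tester that is in order.* This fails with probability at most $L^2r\cdot r^{-3r}$.
- *Each layer $i$ has a port whose leading $\ell$ hash bits spell $i$ and whose testers are all in order.* Its $Lr$ ports have this property independently, each with probability $(1-o(1))/L$. So some layer fails with probability at most $Le^{-r/2}$.
- *The conclusion of Lemma 5 holds for the readers.*

These events do not depend on the solver's random constants. When they hold, the reader leaders are in the greedy set, the input gates show the bits of their names, and the solver computes correctly. Its output is uniform in $\mathcal H$. So with probability at least $1/(4r)$ it agrees with $h$ everywhere in the leading $j\ge\ell$ bits. We then call the copy *successful*. Given $h$, the copies are independent, so all of them fail with probability at most $(1-1/(5r))^{r^2}=o(1)$.

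Consider a successful copy. Let $R_i$ be the set of ports in layer $i$ for which no tester output is on. All other ports have an earlier neighbor in the greedy set. A tester that is in order computes correctly. Hence each $R_i$ is nonempty, and the leading $\ell$ hash bits of each of its ports spell $i$. So $R_0,R_1,\dots$ appear in this order, and the ports in the greedy set are exactly those of $R_0,R_2,R_4,\dots$.

A node of $R_{2i+1}$ is deleted only when a node of $R_{2i}$ or $R_{2i+2}$ is picked. While it remains, no node of $R_{2i+2}$ can be picked. So the first pick in $R_{2i+2}$ comes strictly after the first pick in $R_{2i}$. The algorithm therefore takes at least $L/2=\Omega(n^{1/20})$ iterations.

We have shown that with probability $1-o(1)$ over the graph and $h$, there are no ties and some copy is successful. By averaging, some fixed choice of names and constants has this property for a $1-o(1)$ fraction of all $h$. Its names are distinct, since otherwise there would always be a tie. Add the unused elements of $F$ as isolated nodes. ∎

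### 3.2 A short seed that works

The graph above exploits the fact that early parts of the order predict later parts. Giving each part its own seed prevents this. The following observation combines the degree reduction argument of [7] with sampling in the style of [17].

**Proposition 1.** *There is an explicit family of orders with a seed of $O(\log^4n)$ bits under which parallel greedy MIS takes $O(\log^3n)$ iterations with high probability on every $n$-node graph. The same holds for local max on simple unweighted graphs.*

*Proof.* Let $D$ run through the powers of two from $2^{\lceil\log_2n\rceil}$ down to 1. For each $D$, form $t=\lceil c\log n\rceil$ consecutive blocks, where $c$ is a large constant. Each block samples every node with probability $p=1/(8D)$, using its own $t$-wise independent hash function of $O(\log^2n)$ bits. Order the nodes by the first block that samples them, and then by name. Nodes that are never sampled come last.

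The *residual graph* before a block consists of the nodes that neither lie in an earlier block nor have a greedy neighbor there. It is independent of the seed of the block. Assume inductively that its maximum degree is at most $D$.

Let $v$ have residual degree above $D/2$, and let $u$ be a residual neighbor. With probability at least $p(1-2Dp)=3p/4$, the node $u$ is the only sampled node among the residual neighbors of $u$ and $v$. Then $u$ is in the greedy set. These events are disjoint for different $u$, so $v$ leaves the residual graph with probability at least $3/64$. After $t$ blocks, the maximum degree is therefore at most $D/2$ with high probability. After the blocks for $D=1$, no edges remain.

The residual graph has at most $nD^t$ paths on $t$ nodes, and each is sampled completely with probability $p^t$. So with high probability no block samples such a path. Running for $t$ iterations requires an increasing path on at least $t$ nodes, so each block takes fewer than $t$ iterations. There are $O(\log^2n)$ blocks, and (G2) gives the bound. For matchings, use the line graph. ∎

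## 4 Conclusions

Whether local max can do without new random numbers depends on where its order comes from. A fully random order is fast, and so is an order assembled from independently seeded blocks. A guarantee of $k$-wise independence alone is not enough unless $k$ is polynomial in $n$. With four weights or parallel edges, $k$ must be linear up to logarithmic factors. For MIS, the failure already occurs with ordinary polynomial hashing over binary fields.

Several questions are left open. For simple unweighted graphs, we only place the threshold between $n^{1/2-o(1)}$ and $O(n\log n)$. We do not know whether polynomial hashing of polylogarithmic degree can be slow for matchings in graphs, because our solver relies on the fan-out available in MIS. Our results also do not cover polynomials over large prime fields or tabulation hashing.
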